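# How Stale Must the Interference Be in Sum Power Iterative Water-Filling?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sum power iterative water-filling can oscillate when each of $K$ users responds to the latest covariances of the others. The two standard remedies use older covariances, of mean age $K/2$ and $K$ iterations, and are slow for that reason. We ask how small the mean age can be when users respond to fixed convex combinations of past covariances. For a fixed number $M\ge2$ of transmit antennas, and $N\ge2$ antennas per receiver, the answer is $\Theta(\sqrt K)$. A rule that converges on all such channels from every start has mean age at least $K/(2\sqrt{K-1})$, and a momentum rule of mean age $O(M^{3/2}\sqrt K)$ always converges. For fixed $M$ and $\epsilon\to0$, it comes within $\epsilon$ of sum capacity in $O(\sqrt K/\epsilon)$ iterations, which is the best worst-case order in this class. After a warm start, mean age $3\sqrt K$ suffices for every $M$. If delays are allowed but averaging is not, the least mean age is exactly $K/2$, and only the known cyclic algorithm attains it.**

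***Index Terms*—Broadcast channel, delay, iterative water-filling, momentum, multiple-access channel (MAC), sum capacity.**

## I. Introduction

By duality, the sum capacity of a multiple-antenna Gaussian broadcast channel equals that of a MAC with a sum power constraint [3]. Building on [2], Jindal, Rhee, Vishwanath, Jafar, and Goldsmith [1] proposed computing it by letting all $K$ users water-fill at once, with a common water level. Their *original algorithm* can oscillate for $K>2$, and they gave two repairs. Algorithm 1 shows each user covariances that are $1,\dots,K-1$ iterations old. Algorithm 2 shows each user a running average with weight $1/K$. They observed that the repaired iteration is slow when users greatly outnumber antennas.

Both repairs keep the water-filling step and only make its input older. In this correspondence we ask how much of that staleness is necessary. We show that the worst-case number of iterations is at least proportional to the mean age of the input. For fixed numbers of antennas (at least two at each terminal), the least mean age that guarantees convergence is of order $\sqrt K$. Without averaging, Algorithm 1 cannot be improved.

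The convergence proof of [1] was revisited in [4], its hybrid scheme was sped up in [5], and the method was extended to weighted rates in [6]. Outdated and averaged water-filling updates were studied for interference channels in [7], [8], under contraction conditions on the channel. Damped parallel best responses are treated in [9]. We know of no earlier lower bound on the age, and of no universally convergent fixed rule with mean age $o(K)$.

Our algorithm uses Nesterov's extrapolation [10], written through convex combinations as in [11]. Accelerated parallel coordinate methods [12] use quadratic models with Lipschitz constants, which here would depend on the channel. We retain exact water-filling, and our bounds are uniform in the channel and the power. The analysis uses a Nikaidô–Isoda gap function [13] in a role similar to that of the forward–backward envelope [14]. The converse adapts the conformal mapping argument for gain margins [15], applied to gradient methods in [16], [17]. Its new ingredient is a family of exact rotating orbits of water-filling.

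Frank–Wolfe and multiplicative gradient methods [18], [19] have $O(1/\epsilon)$ bounds with little or no dependence on the number of variables. They lie outside the class studied here, and we do not claim to improve on those bounds.

Sections II and III give the model and the class of rules. Sections IV and V present the new algorithm and a hybrid version. Sections VI and VII contain the converses, and Section VIII compares complexities. Two lemmas are proved in the appendices.

## II. System Model

There are $K\ge2$ users with channels $H_i\in\mathbb C^{N\times M}$, not all zero, and total power $P>0$. A tuple $Q=(Q_1,\dots,Q_K)$ is *feasible* if $Q_i\succeq0$ and $\sum_i\operatorname{Tr}Q_i\le P$. Put

$$Z(Q)=I+\sum_iH_i^\dagger Q_iH_i,\qquad f(Q)=\log|Z(Q)|.$$

The sum capacity $\mathcal C$ is the maximum of $f$ over feasible tuples, and $\delta(Q)=\mathcal C-f(Q)$. Logarithms are natural.

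The water-filling step maps a feasible $y$ to the maximizer $S(y)$ in

$$\Psi(y)=\max_{S\text{ feasible}}\sum_i\big[f(S_i,y_{-i})-f(y)\big]\ge0,\tag{1}$$

where $(S_i,y_{-i})$ is $y$ with its $i$th entry replaced. The maximizer is unique [1, App. II]. We write $G=\Psi-\delta$.

*Notation:* $\|\cdot\|$ is the Frobenius norm, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A Hermitian tuple $q$ is *whitened at* $y$ by

$$q_i^y=Z(y)^{-1/2}H_i^\dagger q_iH_iZ(y)^{-1/2},\qquad q^y=\sum_iq_i^y.$$

If $(1-s)Z(y)\preceq Z(y')\preceq(1+s)Z(y)$ with $s\le1/2$, whitening at $y'$ instead changes norms by a factor $1+O(s)$.

## III. Averaging Rules

An *averaging rule* is a family of probability distributions $w_{ij}$, $i\ne j$, on $\{1,2,\dots\}$. It may depend on $K,M,N$, but not on the channel or the power. Given a feasible history $(S^{(n)})_{n\le0}$, the output $S^{(n)}$ is the feasible $S$ that maximizes

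$$\sum_i\log\Big|I+H_i^\dagger S_iH_i+\sum_{j\ne i}\sum_{t\ge1}w_{ij}(t)H_j^\dagger S_j^{(n-t)}H_j\Big|.\tag{2}$$

The *mean age* of the rule is

$$\tau=\frac1{K(K-1)}\sum_{i\ne j}\tau_{ij},\qquad\tau_{ij}=\sum_tt\,w_{ij}(t).$$

The original algorithm has $\tau=1$. Algorithm 1 uses the delays $(i-j)\bmod K$, so $\tau=K/2$. Algorithm 2 uses geometric weights with $\tau=K$.

We call a rule *convergent* if, for every channel of the given dimensions, every power, and every history, the supremum of $f$ over the convex hull of $\{S^{(n)}:n\ge1\}$ is $\mathcal C$. Algorithms 1 and 2 are convergent [1, Ths. 2 and 3]. The definition is weak on purpose, so that our converses hold however the outputs are finally averaged.

The following facts are proved in Appendix I. For feasible $y$, put

$$X_i=(S(y)-y)_i^y,\qquad X=\sum_iX_i,\qquad Y_i=I-(I+X_i)^{-1}.$$

Note that $X_i,X\succ-I$ and $X_i\succeq Y_i$. Let $\Lambda(y)$ be the least $\Lambda\ge1$ with $\Lambda^{-1}I\preceq I+X_i\preceq\Lambda I$ for all $i$.

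*Lemma 1:*

a) If $0\le\gamma\le1/K$, then $\delta(y+\gamma(S(y)-y))\le\delta(y)-\gamma\Psi(y)$. Also,
$$\operatorname{Tr}X\ge\Psi(y)\ge\frac{\delta(y)^2}{20M+128\,\delta(y)^2}.$$

b) Each of $\sum_i\|X_i\|^2$, $\sum_i\|Y_i\|^2$, and $\sum_i\operatorname{Tr}(X_i-Y_i)$ is at most $2\Lambda(y)^2\Psi(y)$. Moreover, $\Lambda(y)\to1$ as $\Psi(y)\to0$, uniformly in all parameters.

c) If $\delta(y)\le1$, then $\operatorname{Tr}Q^y\le8M$ for every feasible $Q$, and $\Lambda(y)\le10M$.

d) If $y+q$ is feasible, then
$$G(y+q)\le G(y)-\sum_i\operatorname{Tr}Y_i(q^y-q_i^y)+(K-1)\big(\operatorname{Tr}q^y-\log|I+q^y|\big).$$
In particular, if $q^y\succeq-I/2$, then
$$G(y+q)\le G(y)+O\Big(\Lambda(y)^2\Psi(y)+K\|q^y\|^2+\sum_i\|q_i^y\|^2\Big).$$

e) If $B\succeq-2I$ is $M\times M$ and $0\le\alpha\le1/4$, then
$$\log|I+\alpha B|\ge\alpha\min(\operatorname{Tr}B,M)-25\alpha^2M^2.$$

## IV. Water-Filling With Momentum

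Fix $\theta\in(0,1]$ and put

$$\gamma=1/K,\qquad\beta=1-\theta,\qquad\eta=\gamma/\theta,\qquad c=\gamma/\theta^2.$$

Starting from a feasible $x_{-1}=x_0$, iteration $n\ge0$ has three steps.

1) Extrapolate: $y_n=x_n+\beta p_n$, where $p_n=x_n-x_{n-1}$.

2) Water-fill: $S^{(n+1)}=S(y_n)$.

3) Average: $x_{n+1}=(1-\gamma)y_n+\gamma S^{(n+1)}$.

We call this *Algorithm 3*. For $\theta=1$ it is Algorithm 2.

When $c\le1/9$, Algorithm 3 is an averaging rule despite the extrapolation. To see this, let $a\le b$ be the roots of $s^2-(\theta+\gamma+\gamma\beta)s+\gamma$. This polynomial is positive at $0$, negative at $2\eta$, and nonnegative at $1$, so $0<a<2\eta<b\le1$. With $v_n=x_{n-1}+p_n/a$, the recursion becomes

$$v_{n+1}=(1-b)v_n+bS^{(n+1)},\qquad x_n=(1-a)x_{n-1}+av_n.\tag{3}$$

Since $1+2\beta/\theta\le2/\theta\le1/a$, the point $x_n+sp_n$ lies on the segment from $x_{n-1}$ to $v_n$ whenever $-1\le s\le2\beta/\theta$. All these points are therefore feasible, and $y_n$ is a fixed convex combination of past outputs. An arbitrary history gives feasible $x_{-1}$ and $v_0$, and the start above corresponds to a constant history. The weights have generating function

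$$\frac{\gamma z(1+\beta-\beta z)}{(1-(1-a)z)(1-(1-b)z)}.$$

Its derivative at $z=1$ gives $\tau=1/\eta=K\theta$.

Write $\delta_n=\delta(x_n)$. The second derivative of $\delta(x_n+tp_n)$ is $\|p_n^{x_n+tp_n}\|^2$. The remainder formula for linear interpolation thus gives, for $0\le s\le2\beta/\theta$,

$$\delta(x_n+sp_n)\le\delta_n+s(\delta_n-\delta_{n-1})+\frac{s(1+s)}2\max_{-1\le t\le s}\|p_n^{x_n+tp_n}\|^2.\tag{4}$$

We measure progress by an energy. Fix $\kappa\ge4$ with $\kappa c\le4/9$, and define

$$T_n=\frac{\|p_n^{x_n}\|^2}{2\gamma},\qquad U_n=\frac1\gamma\sum_i\|(p_n)_i^{x_n}\|^2,\qquad J_n=\delta_n+\frac\beta\theta(\delta_n-\delta_{n-1}),$$

$$\ell_n=J_n+\frac{G(x_n)+T_n+\frac23U_n}\kappa,\qquad h_n=\Psi(y_n)+\frac{T_n+U_n}{\kappa c}.$$

Let $r_n$ be the largest operator norm among the matrices $q^{y_n}$ and $q_i^{y_n}$, for $q\in\{p_n,p_{n+1}\}$. Call step $n$ *good* if

$$\delta(y_n)\le1,\qquad\Lambda(y_n)^2\le2\kappa/7,\qquad\Lambda(y_n)^2r_n\le\epsilon_1\kappa\eta.$$

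Here $\epsilon_1\le1$ is the absolute constant of the next lemma, which is proved in Appendix II.

*Lemma 2:* If $\epsilon_1$ is small enough, every good step satisfies

$$\ell_{n+1}\le\ell_n-\eta h_n/30,\tag{5}$$

$$\kappa\ell_m\ge\Psi(x_m)+\kappa\delta_m/4+(T_m+U_m)/10\qquad(m=n,n+1),\tag{6}$$

$$\ell_n\le J_n+O(h_n),\qquad J_n\le O(\sqrt{Mh_n}).\tag{7}$$

Suppose that $\ell_{n_0}\le1$ and all steps from $n_0$ on are good. Then (7) gives $h_n=\Omega(\ell_n^2/M)$. By (5), $1/\ell_n$ grows by $\Omega(\eta/M)$ per step, and (6) yields

$$\delta_n\le4\ell_n=O\Big(\frac{M\tau}{n-n_0}\Big).\tag{8}$$

*Theorem 1:* There is an absolute constant $A$ such that Algorithm 3 with $\theta=\min(1,AM^{3/2}/\sqrt K)$ is a convergent averaging rule of mean age

$$\tau=\min(K,AM^{3/2}\sqrt K).$$

On every channel and from every history, $f(x_n)\to\mathcal C$. If $x_{-1}=x_0$ and $0<\epsilon\le1$, then $\delta_n\le\epsilon$ for all $n$ beyond $O(M\tau(\delta_0+1/\epsilon))$.

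*Proof:* If $\theta=1$, the two inequalities of Lemma 1a) give the claim directly. Otherwise $\eta\le c=1/(A^2M^3)$. Take $\kappa=1600M^3/\epsilon_1$, and take $A$ large enough that $\kappa c\le4/9$ and the estimates below hold.

We first show that the gap eventually falls to $1/20$. The feasible points $u_n=x_n+(\beta/\theta)p_n$ satisfy

$$u_{n+1}=u_n+\eta(S(y_n)-y_n).$$

Put $e_n=\delta_{n-1}-\delta_n-M\log(1-a)$. By (3), every eigenvalue $l$ of $Z(x_{n-1})^{-1}Z(x_n)$ is at least $1-a$. The nonnegative numbers $\log(l/(1-a))$ sum to $e_n$, so $\log l\le e_n$. The eigenvalues of $p_n^{y_n}$ are $(l-1)/(l+\beta(l-1))$, and hence lie in $[-2a,e_n]$. Therefore $\Xi=(u_n-y_n)^{y_n}=(\beta^2/\theta)p_n^{y_n}$ has its eigenvalues in $[-4c,e_n/\theta]$.

Suppose $\delta(y_n)>1/20$. By Lemma 1a), the matrix $X$ at $y_n$ has trace at least $g=1/(9000M)$. Let $B=(I+\Xi)^{-1/2}X(I+\Xi)^{-1/2}\succeq-2I$. Since $X+I\succeq0$,

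$$\operatorname{Tr}B\ge\frac{g+M}{1+e_n/\theta}-M(1+8c)\ge g-8cM-\frac{2Me_n}\theta.$$

Lemma 1e) now gives

$$f(u_{n+1})-f(u_n)=\log|I+\eta B|\ge\eta(g-8cM-25\eta M^2)-2cMe_n.$$

Thus the nonnegative quantity $\delta(u_n)+2cM\delta_{n-1}$ decreases by at least $\eta(g-O(cM^2))\ge\eta g/2$. So some $y_n$ has gap at most $1/20$. Since $\delta_{n+1}\le\delta(y_n)$, we obtain $\delta_{n_0}\le1/20$ for some $n_0$. If $x_{-1}=x_0$, then $n_0=O(1+M\tau\delta_0)$.

Next we show that step $n$ is good whenever $\delta_n\le1/2$. By (3), each of $p_n,p_{n+1}$ is $a$ times a difference of feasible tuples. Lemma 1c) at $x_n$ shows that the trace norms of the $(p_n)_i^{x_n}$ sum to at most $32M\eta$. Consequently

$$\delta(y_n)\le\delta_n+O(M\eta)\le1,\qquad J_n\le\delta_n+O(cM),\qquad T_n+U_n=O(cM^2),$$

and $\Psi(x_n)\le8M$. Lemma 1c) at $y_n$ gives $\Lambda(y_n)\le10M$ and $r_n\le16M\eta$. By the choice of $\kappa$, the step is good.

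The same estimates give $\ell_{n_0}\le1/20+8M/\kappa+O(cM^2)\le1/8$. By (5), (6), and induction, $\ell_n\le1/8$ and $\delta_n\le1/2$ for all $n\ge n_0$. Hence (8) applies. Finally, the weight of the history in $x_n$ tends to zero by (3), so the rule is convergent. □

## V. Hybrid Algorithm

Theorem 1 improves on Algorithm 2 only when $K$ is large compared with $M^3$. The factor $M^{3/2}$ disappears near the optimum, in a neighborhood defined by an absolute threshold.

*Theorem 2:* There is an absolute $\epsilon_0>0$ with the following property. Let $K\ge9$ and $\theta=3/\sqrt K$, so that $\tau=3\sqrt K$. If $x_{-1}=x_0$ and $\Psi(x_0)+\delta_0\le\epsilon_0$, then

$$\delta_n=O(M\sqrt K/n).$$

If in addition $\Psi\ge\nu\delta$ on $\{\delta\le1\}$ for some $\nu\in(0,1]$, then $\delta_n=O\big(e^{-\Omega(\nu n/\sqrt K)}\big)$.

*Proof:* Here $c=1/9$ and $\sqrt\gamma=3\eta$. Take $\kappa=4$, and suppose that $m_n=\Psi(x_n)+\delta_n+T_n+U_n$ is below a small absolute constant.

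By (4), $\delta(y_n)\le2\delta_n+O(T_n)$. Lemma 1b) and d) at $x_n$ give $G(y_n)\le O(m_n)$. Hence $\Psi(y_n)=O(m_n)$, and $\Lambda(y_n)^2\le8/7$. At $y_n$ we have $\|X\|^2\le K\sum_i\|X_i\|^2=O(Km_n)$. Since $p_{n+1}=\beta p_n+\gamma(S(y_n)-y_n)$, it follows that $r_n=O(\eta\sqrt{m_n})$. So the step is good.

Now $\ell_0\le\epsilon_0$, and (5) and (6) give $m_{n+1}\le40\ell_{n+1}\le40\epsilon_0$ inductively. For small $\epsilon_0$ every step is therefore good, and (8) applies.

Under the additional hypothesis, $\delta_{n+1}\le\delta(y_n)\le h_n/\nu$. Telescoping gives $\sum_{n\ge m}J_n\le\sum_{n\ge m}\delta_n$ and $\sum_{n\ge m}h_n\le30\ell_m/\eta$. By (6) and (7), $\sum_{n\ge m}\ell_n=O(\ell_m/(\nu\eta))$. As $\ell_n$ is nonincreasing, it halves every $O(1/(\nu\eta))$ steps. □

For comparison, Lemma 1a) gives Algorithm 2 the factor $1-\nu/K$ per step under that hypothesis. For $K<9$, Algorithm 2 already has mean age below $3\sqrt K$.

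As in the hybrid scheme of [1], a preliminary phase supplies the starting point. Begin at $x=(P/(KN))(I,\dots,I)$. Every feasible $Q$ has $Z(Q)\preceq KN\,Z(x)$, so $\delta(x)\le M\log(KN)$. Repeat

$$x\leftarrow x+\alpha(S(x)-x),\qquad\alpha=\frac{\min(\Psi(x),M)}{50M^2},$$

until $\Psi(x)\le\epsilon_2/M$. For a small absolute $\epsilon_2$, Lemma 1a) shows that the final point meets the hypothesis of Theorem 2.

By Lemma 1e), each preliminary step gains at least $\min(\Psi,M)^2/(100M^2)$. This is $\Omega(M^{-2})$ while $\delta\ge\sqrt M$, is $\Omega(\delta^4M^{-4})$ while $1\le\delta\le\sqrt M$, and is $\Omega(M^{-4})$ until the phase stops. Summing over dyadic ranges of $\delta$ shows that the phase takes $O(M^4+M^3\log(KN))$ steps.

## VI. Lower Bound on the Mean Age

For $|z|\le1$, let $W(z)$ be the $K\times K$ matrix with zero diagonal and entries $W_{ij}(z)=\sum_tw_{ij}(t)z^t$. The next lemma turns a linear condition on $W$ into an exact orbit of the nonlinear iteration.

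*Lemma 3:* Let $|z|=1$, $\xi\in\mathbb C^K$, and $\chi=(I+W(z))\xi$. Suppose that $\chi\ne0$ and that every $\bar\xi_i\chi_i$ is real and nonpositive. Then the rule is not convergent for any $M,N\ge2$.

*Proof:* Channels can be padded with zeros, so take $M=N=2$. Scale $\xi$ so that $\|\xi\|^2<1/(K+1)$. We construct a channel on which user $i$ has received covariance $bb^\dagger$ at each time $n\in\mathbb Z$, where $b=(1,\xi_iz^{-n})^T$. The $i$th matrix in (2) is then

$$Z_i=\begin{pmatrix}\alpha_1&\overline{\chi_iz^{-n}}\\ \chi_iz^{-n}&\alpha_2\end{pmatrix},\qquad\alpha_1=K+1,\quad\alpha_2=1+\|\xi\|^2.$$

Its determinant $d_i=\alpha_1\alpha_2-|\chi_i|^2$ is positive because $Z_i\succeq I$.

If $\xi_i\ne0$, write $\chi_i=-\sigma_i\xi_i$ with $\sigma_i\ge0$, and define the positive diagonal matrix $H_i$ by

$$H_i^2=\operatorname{diag}\Big(\frac{d_i}{\alpha_2+\sigma_i|\xi_i|^2},\ \frac{d_i}{\alpha_1+\sigma_i}\Big).$$

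Direct calculation gives $Z_i^{-1}b=H_i^{-2}b$. Thus $s=H_i^{-1}b$ is an eigenvector of $H_iZ_i^{-1}H_i$ with eigenvalue $1$. A phase rotation of the second coordinate makes this matrix entrywise nonnegative and $s$ positive, so $1$ is its largest eigenvalue.

If $\xi_i=0$, take $H_i^2=\operatorname{diag}(d_i/\alpha_2,0)$ and $s=(\sqrt{\alpha_2/d_i},0)^T$. Again $H_is=b$, and $s$ is an eigenvector for the largest eigenvalue, which is $1$.

Set $S_i^{(n)}=ss^\dagger$. The total trace does not depend on $n$, and we take it as $P$. The gradient of (2) in $S_i$ is $H_iZ_i^{-1}H_i\preceq I$, with equality on the range of $S_i^{(n)}$. These are the optimality conditions for (2), so $(S^{(n)})$ is an orbit of the rule.

For every $Q$ in the convex hull of this orbit, $Z(Q)$ has diagonal $(\alpha_1,\alpha_2)$. Hence $f(Q)\le\log(\alpha_1\alpha_2)=f(Q^\circ)$, where $Q^\circ$ consists of the diagonal parts of the $S_i^{(0)}$. If $Q^\circ$ were optimal, the marginal gains $(H_i^2)_{kk}/\alpha_k$ would agree on all entries with positive power. There are two cases.

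- Some $i$ has $\xi_i\ne0$ and $\sigma_i>0$. Its two gains agree only if $\alpha_1|\xi_i|^2=\alpha_2$, which the scaling excludes.
- Otherwise, users with $\xi_i\ne0$ have gain $1$. Some $k$ has $\xi_k=0$ and $\chi_k\ne0$, and its gain is $d_k/(\alpha_1\alpha_2)<1$.

In both cases $f(Q^\circ)<\mathcal C$. □

*Theorem 3:* If $M,N\ge2$, every convergent averaging rule satisfies

$$\tau\ge\frac K{2\sqrt{K-1}}.$$

*Proof:* We may assume $K\ge3$ and $\tau<\infty$. By Lemma 3, $W(z)$ has no eigenvalue in $(-\infty,-1)$ when $|z|=1$. So $\det(I+tW(z))$ has no zero on the unit circle for $0\le t<1$. By homotopy from $t=0$ and the argument principle, it has none in the open disk $\mathbb D$. Since $W(0)=0$, Hurwitz's theorem extends this to $t=1$.

The matrix $B(z)=W(z)/(K-1)$ has absolute row sums at most $|z|$. For $z\in\mathbb D$, its spectrum therefore lies in

$$\mathbb D'=\mathbb D\setminus\big(-1,-1/(K-1)\big].$$

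The Koebe function $k(z)=z/(1-z)^2$ maps $\mathbb D$ conformally onto $\mathbb C\setminus(-\infty,-1/4]$. It maps $\mathbb D'$ onto $\mathbb C\setminus(-\infty,-q/4]$, where $q=4(K-1)/K^2$. Hence $\phi=k^{-1}\circ(k/q)$ maps $\mathbb D'$ onto $\mathbb D$ and fixes $0$.

By the holomorphic functional calculus, $F(z)=\phi(B(z))$ is analytic, vanishes at $0$, and has spectrum in $\mathbb D$. The function $\operatorname{Tr}F(z)^m$ is bounded by $K$ and vanishes to order at least $m$ at $0$. Schwarz's lemma gives $|\operatorname{Tr}F(z)^m|\le K|z|^m$. Taking $m$th roots and the upper limit shows that the spectral radius of $F(z)$ is at most $|z|$, as in the standard spectral Schwarz lemma.

For $0<z<1$, let $\rho$ be the Perron eigenvalue of $B(z)$, with positive eigenvector $u$. We have shown $\phi(\rho)\le z$, that is, $k(\rho)\le qk(z)$. On the other hand, the arithmetic–geometric mean inequality and Jensen's inequality give

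$$\rho=\frac1{K(K-1)}\sum_{i\ne j}W_{ij}(z)\frac{u_j}{u_i}\ge\Big(\prod_{i\ne j}W_{ij}(z)\Big)^{1/(K(K-1))}\ge z^\tau.$$

Thus $k(z^\tau)/k(z)\le q$. Letting $z\uparrow1$ gives $\tau^{-2}\le q$. □

## VII. Rules Without Averaging

A *delay rule* is an averaging rule in which each $w_{ij}$ is concentrated at one integer $\tau_{ij}$.

*Theorem 4:* Let $M,N\ge2$. In a convergent delay rule, the $K-1$ delays $\tau_{ij}$, $i\ne j$, are distinct for each $j$. Hence $\tau\ge K/2$, and each user is seen by someone with delay at least $K-1$. Equality $\tau=K/2$ holds only for Algorithm 1, up to renumbering the users.

*Proof:* Put $L_{ij}=\tau_{ij}+\tau_{ji}$, and let $z$ be a primitive $L_{ij}$th root of unity. Take $\xi_j=1$, $\xi_i=-z^{\tau_{ij}}$, and all other entries zero. Then $\chi_i=\chi_j=0$, so Lemma 3 forces $\chi=0$. For distinct $i,j,k$, this says

$$\tau_{ki}+\tau_{ij}\equiv\tau_{kj}\pmod{L_{ij}}.\tag{9}$$

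We claim that in every triple of users, one of the two directed cycles has total delay equal to the least of the three values $L_{ij}$. Label the triple so that $L_{13}$ is largest, and put

$$s=\tau_{12}+\tau_{23}+\tau_{31},\qquad s'=\tau_{21}+\tau_{13}+\tau_{32}.$$

By (9), $s-L_{12}$ and $s'-L_{23}$ are multiples of $L_{13}$. Both exceed $-L_{13}$ and their sum is $L_{13}$, so one is zero. Exchanging users 1 and 3 if necessary, assume $s=L_{12}$. By (9), $L_{12}$ divides $s-L_{23}$, and hence divides $L_{23}$. So $L_{12}$ is the least value, which proves the claim.

If $\tau_{ij}=\tau_{kj}$, the two cycles through $i,j,k$ have totals $L_{jk}+\tau_{ki}$ and $L_{ij}+\tau_{ik}$. This contradicts the claim, so the delays are distinct.

Now let $\{i,j\}$ minimize $L_{ij}$ over all pairs. By the claim, every other $k$ has $\tau_{ki}<\tau_{ji}$ or $\tau_{kj}<\tau_{ij}$. Distinctness gives $K-2\le L_{ij}-2$. Thus all pairs have $L_{ij}\ge K$, and $\tau=K/2$ forces $L_{ij}=K$ for all pairs.

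In that case put $t_1=0$ and $t_i=\tau_{i1}$. These numbers are a permutation of $0,\dots,K-1$, and (9) gives $\tau_{ki}=(t_k-t_i)\bmod K$. This is Algorithm 1. □

## VIII. Complexity Analysis

An iteration of Algorithm 3 costs one iteration of Algorithm 2 plus one linear combination per user. Its cost is thus linear in $K$, and its state consists of $2K$ matrices. The next result shows that a large mean age forces a large number of iterations.

*Theorem 5:* Fix an averaging rule with finite mean age $\tau$. For every sufficiently small $\epsilon>0$, there are a channel and a constant history for which every convex combination of the first $\lfloor\tau/(16\epsilon)\rfloor$ outputs and the history has gap greater than $\epsilon$.

*Proof:* Renumber so that $w=(w_{12}+w_{21})/2$ has mean $m\ge\tau$. Use one antenna at each terminal, padding with zeros if needed, and take $P=1$. Give users 1 and 2 the power gains $1$ and $h=1/(1+5\epsilon)$, and all others gain zero. Then $\mathcal C=\log2$.

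Let $s_n$ be the power of user 1, with $s_n=0$ for $n\le0$. User 2 has power $1-s_n$. Water-filling makes $s_n$ the truncation to $[0,1]$ of

$$\frac12\Big(\frac{1+(w_{21}*s)_n}h-h+h\,(w_{12}*s)_n\Big)\le(w*s)_n+\frac{15\epsilon}2.$$

Hence $s_n\le15\epsilon R_n/2$, where $R_n=1+(w*R)_n$ for $n\ge1$ and $R_n=0$ otherwise. The renewal function $R_n$ is nondecreasing, and $R_n/n\to1/m$ by the elementary renewal theorem. For small $\epsilon$ we therefore have $s_n\le1/2$ whenever $n\le\tau/(16\epsilon)$. A point that gives user 1 at most half the power has gap at least $(1-h)/4$, which exceeds $\epsilon$ when $\epsilon<1/20$. □

For fixed $M\ge2$, any $N\ge2$, and $\epsilon\to0$, the results compare as follows.

| Rule | Mean age | Worst-case iterations |
|---|---|---|
| Algorithm 2 | $K$ | $\Omega(K/\epsilon)$ |
| Algorithm 1, or any convergent delay rule | $\ge K/2$ | $\Omega(K/\epsilon)$ |
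| Any convergent rule of finite mean age | $>\sqrt K/2$ | $\Omega(\sqrt K/\epsilon)$ |
| Algorithm 3 | $O(M^{3/2}\sqrt K)$ | $O(M^{5/2}\sqrt K/\epsilon)$ |

The hybrid algorithm changes its weights, so it is not itself a fixed rule. For $K\ge9$ it needs

$$O\big(M^4+M^3\log(KN)+M\sqrt K/\epsilon\big)$$

iterations on every channel.

## IX. Conclusion

For fixed numbers of antennas, at least two at each terminal, sum power water-filling needs interference of mean age $\Theta(\sqrt K)$ to converge on every channel. Adding momentum to Algorithm 2 attains this order without changing the water-filling step. Among rules that only delay, Algorithm 1 is the unique optimum.

We have not computed the constants $A$ and $\epsilon_0$, and we report no simulations. Two questions remain open: whether the factor $M^{3/2}$ can be removed without a warm start, and what the least mean age is for single-antenna receivers.

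## Appendix I
## Proof of Lemma 1

a) The point $y+\gamma(S-y)$ equals $(1-K\gamma)y+\gamma\sum_i(S_i,y_{-i})$. Concavity gives the first inequality, as in [1]. Also $\Psi(y)=\sum_i\log|I+X_i|\le\operatorname{Tr}X$.

Let $Q^*$ be optimal. Put $E_i=(Q^*-y)_i^y$, $E=\sum_iE_i$, and $g=\operatorname{Tr}E\ge\log|I+E|=\delta(y)$. Since $s-\log(1+s)\ge s^2/(2+2|s|)$ for $s>-1$, we have $g\ge\|E\|^2/(2+2\|E\|)$. Thus $\|E\|\le\max(1,4g)$.

Each $E_i$ is a difference of positive semidefinite matrices, and $0\preceq y^y\preceq I$. Therefore

$$\sum_i\|E_i\|^2\le\|(Q^*)^y\|^2+\|y^y\|^2\le2\|E\|^2+3M\le5M+32g^2.$$

Use $S=y+t(Q^*-y)$ in (1), with $t=g/(10M+64g^2)\le1/2$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we obtain $\Psi(y)\ge g^2/(20M+128g^2)$. This bound increases with $g$.

b) The function $\sum_i\log|I+tX_i|$ is maximized on $[0,1]$ at $t=1$, so $\sum_i\operatorname{Tr}Y_i\ge0$. Hence

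$$\sum_i\operatorname{Tr}\psi(X_i)\le\Psi(y),\qquad\psi(s)=\log(1+s)-\frac s{1+s}.$$

With $t=s/(1+s)$, we have $\psi(s)\ge\min(s^2,t^2)/2$. In particular, $s\to0$ when $\psi(s)\to0$. If $\Lambda^{-1}\le1+s\le\Lambda$, each of $s^2$, $t^2$, and $s-t=st$ is at most $\Lambda^2\min(s^2,t^2)$.

c) Optimality gives $\operatorname{Tr}Z(Q^*)^{-1}Z(Q)\le M$ for every feasible $Q$. The eigenvalues $l$ of $Z(Q^*)^{-1}Z(y)$ therefore satisfy $\sum(l-1-\log l)\le\delta(y)\le1$. Each is at least $e^{-2}>1/8$, so $\operatorname{Tr}Z(y)^{-1}Z(Q)\le8M$.

Next, $\sum_i\operatorname{Tr}(X_i-Y_i)\le\operatorname{Tr}X\le8M$. Since $X_i-Y_i=(I+X_i)+(I+X_i)^{-1}-2I\succeq0$, we get $\Lambda(y)\le8M+2\le10M$.

d) The function $\sum_if(S_i,Q_{-i})$ is jointly concave in $(S,Q)$. Bound it by its tangent at $(S(y),y)$. The term in $S$ is nonpositive by optimality, and the term in $Q$ is $\sum_i\operatorname{Tr}(I-Y_i)(q^y-q_i^y)$. Subtracting $(K-1)f(y+q)+\mathcal C$ gives the first bound. The second follows from b), the Cauchy–Schwarz inequality, and the identity

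$$\sum_i\|q^y-q_i^y\|^2=(K-2)\|q^y\|^2+\sum_i\|q_i^y\|^2.\tag{10}$$

e) Choose $B'$ with $-2I\preceq B'\preceq B$ and $\operatorname{Tr}B'=\min(\operatorname{Tr}B,M)$. Its trace norm is at most $5M$. Apply $\log(1+s)\ge s-s^2$ to the eigenvalues of $\alpha B'$. □

## Appendix II
## Proof of Lemma 2

Fix a good step. Write $y=y_n$, $\Psi=\Psi(y)$, $\Lambda=\Lambda(y)$, $r=r_n$, and $\omega^2=2\Lambda^2\Psi$. Since $\kappa\eta=\kappa c\theta\le\theta$, we have $\Lambda^2r\le\epsilon_1\theta$.

Whiten everything at $y$. Let $E_i=(p_n)_i^y$ and $E_i'=(p_{n+1})_i^y=\beta E_i+\gamma X_i$, with sums $E$ and $E'$. Put $T=\|E\|^2/(2\gamma)$ and $U=\sum_i\|E_i\|^2/\gamma$, and define $T',U'$ likewise. Let $\mathcal R$ denote any quantity of size $O(\Lambda^2r)(\Psi+T+U)$.

By Lemma 1b), $\|X\|^2\le K\omega^2$, so $T'\le2T+\omega^2$. Convexity applied to $E_i'=\beta E_i+\theta(\eta X_i)$ gives

$$U'\le\beta U+\eta\omega^2.\tag{11}$$

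The whitened matrices $Z(x_n)$ and $Z(x_{n+1})$ are $I-\beta E$ and $I-\beta E+E'$. Thus $T_n,U_n,T_{n+1},U_{n+1}$ equal $T,U,T',U'$ up to factors $1+O(r)$, and hence up to additive terms $\mathcal R$.

*1) The extrapolation.* Put $F_i=E-E_i$ and $V_i=(I+X_i)^{-1/2}F_i(I+X_i)^{-1/2}$. Their operator norms are at most $2r$ and $2\Lambda r$. Using $S(y)$ as a trial point in (1) at $x_n$ gives

$$G(x_n)-G(y)\ge\sum_i\log|I-\beta V_i|-(K-1)\log|I-\beta E|.$$

We have $\sum_i\operatorname{Tr}V_i=(K-1)\operatorname{Tr}E-\sum_i\operatorname{Tr}Y_iF_i$. By (10), $\sum_i\|F_i\|^2=(K-2)\|E\|^2+\gamma U\le2T+U$. Also,

$$\|V_i\|^2=\operatorname{Tr}\big((I-Y_i)F_i\big)^2=\|F_i\|^2+O\big(r\|Y_i\|\|F_i\|+r^2\|Y_i\|^2\big),$$

so $\sum_i\|V_i\|^2=\sum_i\|F_i\|^2+\mathcal R$.

Expand the logarithms to second order. The remainders total $O(\Lambda r)\sum_i\|V_i\|^2+O(r)K\|E\|^2=\mathcal R$. The quadratic terms proportional to $K$ cancel, and dropping the nonpositive term $-\beta^2\|E\|^2/2$ leaves

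$$G(y)\le G(x_n)-\beta\sum_i\operatorname{Tr}Y_i(E-E_i)+\tfrac12\beta^2\gamma U+\mathcal R.\tag{12}$$

*2) The averaging.* For $s\ge-\gamma$ we have $s-\log(1+s)\le s^2/(2-2\gamma)$. Since $(K-1)\gamma=1-\gamma$, Lemma 1d) gives

$$G(x_{n+1})\le G(y)-\gamma\sum_i\operatorname{Tr}Y_i(X-X_i)+\tfrac12\gamma\|X\|^2.\tag{13}$$

Add (12) and (13). The linear terms combine into $-\sum_i\operatorname{Tr}Y_i(E'-E_i')$. The matrix $X-\sum_iY_i$ is positive semidefinite with trace at most $\omega^2$, so $\sum_i\operatorname{Tr}Y_iE'=\operatorname{Tr}XE'+\mathcal R$. Expanding $\|E'-\gamma X\|^2=\beta^2\|E\|^2$ gives

$$-\operatorname{Tr}XE'+\tfrac12\gamma\|X\|^2=\beta^2T-T'.$$

Using $\gamma=\eta\theta$ and $\eta\le\theta$, the remaining terms satisfy

$$\sum_i\operatorname{Tr}Y_iE_i'+\tfrac12\beta^2\gamma U\le\beta\omega\sqrt{\gamma U}+\gamma\omega^2+\tfrac12\beta^2\gamma U\le\eta\omega^2+\tfrac12\theta U.$$

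Together with (11), this shows that $G(x_n)+T_n+\frac23U_n$ increases in step $n$ by at most

$$\tfrac{10}3\Lambda^2\eta\Psi-\theta(1+\beta)T-\tfrac16\theta U+\mathcal R.\tag{14}$$

*3) Proof of (5).* By definition,

$$\theta(J_{n+1}-J_n)=\delta_{n+1}-\delta_n-\beta(\delta_n-\delta_{n-1}).$$

Lemma 1a) and (4) with $s=\beta$ give

$$J_{n+1}-J_n\le-\eta\Psi+(1+\beta)\eta T(1+O(r)).$$

Multiply by $\kappa$ and add (14). Since $\Lambda^2\le2\kappa/7$ and $\kappa\eta\le4\theta/9$,

$$\kappa(\ell_{n+1}-\ell_n)\le-\tfrac1{21}\kappa\eta\Psi-\tfrac59\theta T-\tfrac16\theta U+\mathcal R.$$

Goodness gives $\mathcal R=O(\epsilon_1)(\kappa\eta\Psi+\theta T+\theta U)$. For small $\epsilon_1$, the right side is at most $-(\kappa\eta\Psi+\theta T_n+\theta U_n)/30=-\kappa\eta h_n/30$.

*4) Proof of (6).* Apply (4) at time $m\in\{n,n+1\}$ with $s=2\beta/\theta$. Along that segment the whitened $Z$ is within $O(r/\theta)=O(\epsilon_1)$ of $I$ in operator norm. The endpoint is feasible and $s(1+s)\le4/\theta^2$, so

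$$0\le2J_m-\delta_m+4cT_m(1+O(\epsilon_1)).$$

Hence $\kappa J_m\ge\kappa\delta_m/2-\frac9{10}T_m$ for small $\epsilon_1$. Since $\kappa/2-1\ge\kappa/4$, (6) follows.

*5) Proof of (7).* Lemma 1d) with $q=-\beta p_n$ gives $G(x_n)\le O(\Lambda^2\Psi+T+U)$. Thus $\ell_n\le J_n+O(h_n)$.

On the segment from $x_{n-1}$ to $y$, the derivative of $\delta$ in the direction $p_n$ has modulus $O(\sqrt M\|E\|)$. Therefore

$$J_n\le\delta(y)+O(\sqrt{M\gamma T}/\theta)=\delta(y)+O(\sqrt{McT}).$$

Here $cT=O(h_n)$ because $\kappa c^2\le1$. Finally, $\delta(y)\le1$ and Lemma 1a) give $\delta(y)\le\sqrt{148M\Psi}$. □

## References

[1] N. Jindal, W. Rhee, S. Vishwanath, S. A. Jafar, and A. Goldsmith, "Sum power iterative water-filling for multi-antenna Gaussian broadcast channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, pp. 1570–1580, 2005.

[2] W. Yu, W. Rhee, S. Boyd, and J. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 1, pp. 145–152, 2004.

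[3] S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, pp. 2658–2668, 2003.

[4] P. He and L. Zhao, "Correction of convergence proof for iterative water-filling in Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] R. Böhnke, V. Kühn, and K.-D. Kammeyer, "Fast sum rate maximization for the downlink of MIMO-OFDM systems," in *Proc. Canadian Workshop Inf. Theory*, 2005.

[6] M. Kobayashi and G. Caire, "An iterative water-filling algorithm for maximum weighted sum-rate of Gaussian MIMO-BC," *IEEE J. Sel. Areas Commun.*, vol. 24, 2006.

[7] G. Scutari, D. P. Palomar, and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," arXiv:0801.2480.

[8] M. Hong and A. Garcia, "Averaged iterative water-filling algorithm: Robustness and convergence," arXiv:1102.1960.

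[9] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," arXiv:1302.0756.

[10] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.

[11] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[12] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM J. Optim.*, vol. 25, 2015.

[13] H. Nikaidô and K. Isoda, "Note on non-cooperative convex games," *Pacific J. Math.*, vol. 5, 1955.

[14] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *Proc. IEEE Conf. Decision and Control*, 2013.

[15] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

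[16] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," arXiv:2305.06593.

[17] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm," arXiv:2409.19882.

[18] R. Zhao and R. M. Freund, "Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier," *Math. Program.*, vol. 199, 2023.

[19] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335.
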